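# A short proof of strong convergence for two maximal monotone operators and a 2-generalized hybrid mapping in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex set in a real Hilbert space. Consider a 2-generalized hybrid self-mapping $T$ of $C$, an inverse strongly monotone mapping $A$ on $C$, and maximal monotone operators $B$ and $F$ with domains in $C$, such that $\Omega=F(T)\cap(A+B)^{-1}0\cap F^{-1}0$ is nonempty. A theorem of Wangkeeree and Boonkong states that, under standard restrictions on the parameters, a viscosity iteration built from resolvents and Cesàro means converges strongly to the solution of a hierarchical variational inequality over $\Omega$. We give a short proof of this theorem under its original hypotheses, using only textbook facts. The error is measured by the mean of the squared distances to the solution before and after the resolvent steps. This gives a single recursion, which is solved without a case distinction. The proof also avoids the gaps in the original argument.

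**Keywords:** 2-generalized hybrid mapping; maximal monotone operator; Cesàro mean; viscosity approximation; hierarchical variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Many problems on $C$ amount to finding a zero of a monotone operator. One example is the mixed equilibrium problem for $f:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, which asks for $x\in C$ with

$$f(x,y)+\varphi(y)-\varphi(x)\ge0\quad\text{for all }y\in C;\tag{1.1}$$

see [1] and Section 4. We are concerned with zeros that also belong to the fixed point set $F(T)$ of a mapping $T:C\to C$.

Following Maruyama *et al.* [2], we call $T$ *2-generalized hybrid* if there are real numbers $\xi_i,\eta_i$ with $\xi_0+\xi_1+\xi_2=\eta_0+\eta_1+\eta_2=1$ such that

$$\sum_{i=0}^2\xi_i\|T^ix-Ty\|^2\le\sum_{i=0}^2\eta_i\|T^ix-y\|^2\quad\text{for all }x,y\in C.\tag{1.2}$$

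This class contains the generalized hybrid mappings of Kocourek *et al.* [3], and hence the nonexpansive and the nonspreading mappings. Taking for $x$ a fixed point shows that

$$\|Ty-p\|\le\|y-p\|\quad\text{for all }y\in C,\ p\in F(T).\tag{1.3}$$

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. A mapping $V:H\to H$ is *$\bar\gamma$-strongly monotone* if $\langle Vx-Vy,x-y\rangle\ge\bar\gamma\|x-y\|^2$ on $H$. Here $\alpha,\bar\gamma>0$. For maximal monotone operators $B$ and $F$ on $H$, we write $J_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rF)^{-1}$.

Halpern's iteration [4] and Baillon's ergodic means [5] were combined by Kurokawa and Takahashi [6] for nonspreading mappings, and by Hojo *et al.* [7] for 2-generalized hybrid mappings. Liu *et al.* [8] added a forward-backward step $J_{\lambda_n}(I-\lambda_nA)$ in the nonspreading case.

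A second line of work replaces Halpern's anchor by a contraction $g$ or a strongly monotone operator $V$; see Moudafi [9], Yamada [10], Marino and Xu [11] and Tian [12]. Lin and Takahashi [13] used it to find points of $(A+B)^{-1}0\cap F^{-1}0$.

In 2013, Wangkeeree and Boonkong [14] joined the two lines in the scheme

$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nV)S_nU_nx_n,$$

where

$$S_n=\frac1n\sum_{j=0}^{n-1}T^j,\qquad U_n=J_{\lambda_n}(I-\lambda_nA)T_{r_n}.\tag{1.4}$$

Their main result is Theorem 3.1 below. Hong [15] later studied the same common solution problem for $\lambda$-hybrid mappings. The only argument known to us for Theorem 3.1 in full generality is the one in [14], and it has gaps (Remark 3.2).

The usual route to theorems of this kind goes through a subsequence lemma, such as those of Maingé [16] or He and Yang [17]. It leads to general results for sequences of mappings; see Aoyama and Kohsaka [18] and Aoyama and Toyoda [19]. Those results need a strong form of quasi-nonexpansiveness, which $\{S_nU_n\}$ can fail to have (Remark 3.3).

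In this paper we prove Theorem 3.1 directly, by following the quantity

$$s_n=\tfrac12\bigl(\|x_n-p_0\|^2+\|U_nx_n-p_0\|^2\bigr),$$

where $p_0$ is the expected limit. In the recursion for $s_n$, the resolvent residual and the term coming from the variational inequality are evaluated at the same point $x_{n+1}$. We therefore never compare consecutive iterates, distinguish monotone from non-monotone behavior, or invoke a lemma on real sequences. In addition, one inequality replaces the three residual estimates of [14], and the treatment of the means takes a few lines.

The contribution is this choice of $s_n$ and the resulting proof. The lemmas of Section 2 are known in substance, and we prove them in full. The idea of testing only subsequences with vanishing residual comes from [16, 17]. Keeping the residual in the error term of the recursion is also a known device, which we recall from work on split feasibility such as [20].

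## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. We use Banach's contraction principle, the existence of weak cluster points of bounded sequences, the weak closedness of $C$, and the following textbook facts [21].

**(P1)** The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. Moreover, $p=P_Kx$ if and only if $p\in K$ and $\langle x-p,q-p\rangle\le0$ for all $q\in K$.

**(P2)** Let $M$ be maximal monotone and $r>0$. Then $(I+rM)^{-1}$ is single-valued and defined on all of $H$. If $v_n\in Mu_n$, $u_n\rightharpoonup u$ and $v_n\to v$, then $v\in Mu$.

In this section, $T:C\to C$ is 2-generalized hybrid, $A:C\to H$ is $\alpha$-inverse strongly monotone, and $B,F$ are maximal monotone with domains in $C$. We put

$$Z=(A+B)^{-1}0\cap F^{-1}0,\qquad\Omega=F(T)\cap Z,$$

and assume $\Omega\ne\emptyset$. The mappings $S_n:C\to C$ and $U_n:H\to C$ are given by (1.4), with $0<a\le\lambda_n\le b<2\alpha$, $r_n>0$ and $\liminf_n r_n>0$.

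The first lemma condenses the averaging argument of [2, 6, 7].

**Lemma 2.1** *If $\{z_n\}\subset C$ is bounded, then every weak cluster point $w$ of $\{S_nz_n\}$ belongs to $F(T)$.*

*Proof* We have $w\in C$, and by (1.3) the points $T^jz_n$ are bounded uniformly in $j$ and $n$. Put $x=T^jz_n$ and $y=w$ in (1.2), and average over $0\le j<n$. Shifting the index from $j+i$ to $j$ affects at most four bounded terms of each sum, so it changes each average by $O(1/n)$. Since $\sum\xi_i=\sum\eta_i=1$, we get

$$\frac1n\sum_{j=0}^{n-1}\bigl(\|T^jz_n-Tw\|^2-\|T^jz_n-w\|^2\bigr)\le O(1/n).$$

The left side equals $\|w-Tw\|^2+2\langle S_nz_n-w,w-Tw\rangle$, which tends to $\|w-Tw\|^2$ along a subsequence. Hence $Tw=w$. □

The second lemma is a form of the standard forward-backward estimate; compare [21].

**Lemma 2.2** *Let $p\in Z$.*

(a) *$\|U_nx-p\|\le\|x-p\|$ for all $x\in H$ and all $n$.*

(b) *Let $\{x_n\}\subset H$. If, along some subsequence, $x_n\rightharpoonup w$ and $\|x_n-p\|^2-\|U_nx_n-p\|^2\to0$, then $w\in Z$.*

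*Proof* For arbitrary $x_n\in H$, put

$$u_n=T_{r_n}x_n,\quad z_n=U_nx_n,\quad e_n=Au_n-Ap,\quad v_n=u_n-z_n-\lambda_ne_n.$$

By the definition of the resolvents,

$$\frac{x_n-u_n}{r_n}\in Fu_n,\qquad\frac{v_n}{\lambda_n}-Ap\in Bz_n.\tag{2.1}$$

Since $0\in Fp$ and $-Ap\in Bp$, monotonicity gives $\langle x_n-u_n,u_n-p\rangle\ge0$ and $\langle v_n,z_n-p\rangle\ge0$. Also $\langle e_n,u_n-p\rangle\ge\alpha\|e_n\|^2$. Therefore

$$\begin{aligned}
\|u_n-p\|^2+\|x_n-u_n\|^2&\le\|x_n-p\|^2,\\
\|z_n-p\|^2+\|v_n\|^2&\le\|u_n-p-\lambda_ne_n\|^2\le\|u_n-p\|^2-\lambda_n(2\alpha-\lambda_n)\|e_n\|^2.
\end{aligned}$$

Adding these, we obtain

$$\|x_n-u_n\|^2+\|v_n\|^2+a(2\alpha-b)\|e_n\|^2\le\|x_n-p\|^2-\|z_n-p\|^2,\tag{2.2}$$

which proves (a).

Along the subsequence in (b), the vectors $x_n-u_n$, $v_n$ and $e_n$ tend to $0$ by (2.2). Thus $u_n\rightharpoonup w$, $z_n\rightharpoonup w$ and $w\in C$. By (2.1) and (P2), $0\in Fw$ and $-Ap\in Bw$. Finally, $Au_n\to Ap$ strongly, so

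$$\alpha\|Au_n-Aw\|^2\le\langle Au_n-Aw,u_n-w\rangle\to0.$$

Hence $Aw=Ap$, and $w\in Z$. □

The last lemma identifies the limit. Its contraction estimate goes back to Yamada [10]. The description of $\Omega$ by inequalities is the one that underlies the attractive points of Takahashi and Takeuchi [22].

**Lemma 2.3** *Let $V:H\to H$ be $\bar\gamma$-strongly monotone and $L$-Lipschitzian, and let $g:H\to H$ be a $k$-contraction. Let $\mu,\gamma>0$ satisfy $\gamma k<\tau:=\bar\gamma-L^2\mu/2$, and put $t_0=\min\{\mu,1/(2\tau)\}$.*

(a) *For $0\le t\le t_0$, the mapping $I-tV$ is $(1-t\tau)$-Lipschitzian.*

(b) *The set $\Omega$ is closed and convex, and exactly one $p_0\in\Omega$ satisfies*

$$\langle(V-\gamma g)p_0,q-p_0\rangle\ge0\quad\text{for all }q\in\Omega.\tag{2.3}$$

*This point is the unique fixed point of $P_\Omega(I-V+\gamma g)$.*

*Proof* (a) Expanding the square gives

$$\|(I-tV)x-(I-tV)y\|^2\le(1-2t\bar\gamma+t^2L^2)\|x-y\|^2,$$

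and $1-2t\bar\gamma+t^2L^2\le1-2t\tau\le(1-t\tau)^2$.

(b) A point $q\in C$ lies in $\Omega$ if and only if

$$\|Tx-q\|^2\le\|x-q\|^2\quad\text{and}\quad\|U_nx-q\|^2\le\|x-q\|^2\quad\text{for all }x\in C\text{ and all }n.$$

Necessity follows from (1.3) and Lemma 2.2(a). For sufficiency, take $x=q$ to get $Tq=q=U_nq$, and apply Lemma 2.2(b) to the constant sequence $q$. Each inequality is affine in $q$ once $\|q\|^2$ is cancelled, so $\Omega$ is closed and convex.

By (P1), for every $t>0$ the solutions of (2.3) in $\Omega$ are exactly the fixed points of $P_\Omega(I-tV+t\gamma g)$. For $t=t_0$, part (a) shows that this mapping is a contraction with constant $1-t_0(\tau-\gamma k)$. So there is exactly one solution, and $t=1$ gives the last assertion. □

## 3 Main results

We now prove [14, Theorem 3.1], with its hypotheses and conclusions unchanged.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $T:C\to C$ is 2-generalized hybrid, that $A:C\to H$ is $\alpha$-inverse strongly monotone with $\alpha>0$, and that $B,F$ are maximal monotone operators with domains in $C$ and resolvents $J_\lambda,T_r$. Assume*

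$$\Omega=F(T)\cap(A+B)^{-1}0\cap F^{-1}0\ne\emptyset.$$

*Suppose that $g:H\to H$ is a $k$-contraction with $0<k<1$, that $V:H\to H$ is $\bar\gamma$-strongly monotone and $L$-Lipschitzian with $\bar\gamma,L>0$, and that*

$$0<\mu<\frac{2\bar\gamma}{L^2},\qquad0<\gamma<\frac{\bar\gamma-L^2\mu/2}{k}.$$

*Starting from any $x_1\in H$, define*

$$\begin{cases}
z_n=J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n,\\
y_n=\frac1n\sum_{j=0}^{n-1}T^jz_n,\\
x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nV)y_n,
\end{cases}\tag{3.1}$$

*where*

(i) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$0<a\le\lambda_n\le b<2\alpha$ for some constants $a,b$;*

(iii) *$r_n>0$ and $\liminf_nr_n>0$.*

*Then $\{x_n\}$ converges strongly to the unique fixed point $p_0$ of $P_\Omega(I-V+\gamma g)$, which is also the unique solution in $\Omega$ of the hierarchical variational inequality (2.3).*

*Proof* Take $\tau$, $t_0$ and $p_0$ from Lemma 2.3, and put $c=\tau-\gamma k>0$ and $h=(V-\gamma g)p_0$. We consider only $n$ so large that $\alpha_n\le t_0$. Then $\alpha_n\gamma k\le\alpha_n\tau\le1-\alpha_n\tau$.

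(a) *The sequence is bounded, and its weak cluster points lie in $F(T)$.* By (1.3) and Lemma 2.2(a),

$$\|y_n-p_0\|\le\|z_n-p_0\|\le\|x_n-p_0\|.$$

Since

$$x_{n+1}-p_0+\alpha_nh=(I-\alpha_nV)y_n-(I-\alpha_nV)p_0+\alpha_n\gamma\bigl(g(x_n)-g(p_0)\bigr),$$

Lemma 2.3(a) gives

$$\|x_{n+1}-p_0+\alpha_nh\|\le(1-\alpha_n\tau)\|z_n-p_0\|+\alpha_n\gamma k\|x_n-p_0\|.\tag{3.2}$$

In particular,

$$\|x_{n+1}-p_0\|\le(1-c\alpha_n)\|x_n-p_0\|+\alpha_n\|h\|\le\max\{\|x_n-p_0\|,\|h\|/c\}.$$

So $\{x_n\}$, $\{z_n\}$ and $\{y_n\}$ are bounded, and $x_{n+1}-y_n=\alpha_n(\gamma g(x_n)-Vy_n)\to0$. By Lemma 2.1, every weak cluster point of $\{x_n\}$ lies in $F(T)$.

(b) *The recursion.* Define $s_n\ge d_n\ge0$ by

$$\|x_n-p_0\|^2=s_n+d_n,\qquad\|z_n-p_0\|^2=s_n-d_n.$$

The two weights on the right of (3.2) have sum $1-c\alpha_n\le1$, and the first is at least the second. By the Cauchy-Schwarz inequality, the square of that side is therefore at most

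$$(1-\alpha_n\tau)(s_n-d_n)+\alpha_n\gamma k(s_n+d_n)\le(1-c\alpha_n)s_n.$$

Expanding the square of the left side and dropping $\alpha_n^2\|h\|^2$, we obtain

$$s_{n+1}+\bigl[d_{n+1}+2\alpha_n\langle h,x_{n+1}-p_0\rangle\bigr]\le(1-c\alpha_n)s_n.\tag{3.3}$$

(c) *Convergence.* Fix $\varepsilon>0$. We claim that the bracket in (3.3) is at least $-c\varepsilon\alpha_n$ for all large $n$. Otherwise there is a subsequence along which

$$0\le d_{n+1}<-\alpha_n\bigl(c\varepsilon+2\langle h,x_{n+1}-p_0\rangle\bigr)\tag{3.4}$$

and $x_{n+1}\rightharpoonup w$ for some $w$. Along it $d_{n+1}\to0$, because $\alpha_n\to0$. Thus $w\in Z$ by Lemma 2.2(b), and $w\in\Omega$ by (a). But (3.4) also forces $c\varepsilon+2\langle h,x_{n+1}-p_0\rangle<0$, so $\langle h,w-p_0\rangle\le-c\varepsilon/2$. This contradicts (2.3) and proves the claim.

Now (3.3) gives

$$s_{n+1}-\varepsilon\le(1-c\alpha_n)(s_n-\varepsilon)$$

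for all $n$ from some $N$ on. Since $\sum_n\alpha_n=\infty$, we have $\prod_{n\ge N}(1-c\alpha_n)=0$, and hence $\limsup_ns_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $\|x_n-p_0\|^2\le2s_n\to0$. □

The next two remarks compare this proof with earlier arguments and are not needed for it.

**Remark 3.2** In [14], the limits (3.11), (3.14) and (3.17) of that paper are deduced from the convergence of $\|x_{n_i}-p\|$ along a subsequence. The deduction needs control of $\|x_{n_i}-p\|^2-\|x_{n_i+1}-p\|^2$, which convergence along a subsequence does not supply. Similarly, $y_{n_i}\rightharpoonup w$ is inferred there from $x_{n_i}\rightharpoonup w$, although only $x_{n_i+1}-y_{n_i}\to0$ has been shown. Neither difficulty arises above, since both terms of the bracket in (3.3) refer to $x_{n+1}$.

**Remark 3.3** The convergence theorems of [18, 19] require the following of the iterated mappings $W_n$. If $\{v_n\}$ is bounded, $p$ is a common fixed point and $\|v_n-p\|-\|W_nv_n-p\|\to0$, then $v_n-W_nv_n\to0$.

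This can fail for $W_n=S_nU_n$. Take $H=C=\mathbb R$, $Tx=|x|$ and $A=B=0$, and let $F$ be the normal cone operator of $(-\infty,0]$. Then $\Omega=\{0\}$, $U_nx=\min\{x,0\}$ and $W_n(-1)=1-2/n$. With $v_n=-1$ and $p=0$, the decrease in distance tends to $0$, while $|v_n-W_nv_n|\to2$.

## 4 Applications

As in [14], particular choices of $B$ and $F$ give results on variational inequalities and equilibrium problems. In this section, $C,T,A,g,V,\mu,\gamma$ are as in Theorem 3.1, and the parameters satisfy (i)-(iii). We write

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

**Theorem 4.1** *Suppose that $\Gamma=F(T)\cap VI(C,A)\ne\emptyset$, and replace the first line of (3.1) by $z_n=P_C(I-\lambda_nA)P_Cx_n$. Then $\{x_n\}$ converges strongly to the unique fixed point of $P_\Gamma(I-V+\gamma g)$.*

*Proof* The normal cone operator $N_C$ is maximal monotone, and all its resolvents equal $P_C$ [21]. Also $N_C^{-1}0=C$ and $(A+N_C)^{-1}0=VI(C,A)$. Apply Theorem 3.1 with $B=F=N_C$. □

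For problem (1.1), whose solution set we denote by $MEP(f,\varphi)$, we impose the usual conditions for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Takahashi *et al.* [23] proved that, under (A1)-(A4), the operator given by

$$A_fx=\{v\in H:f(x,y)\ge\langle y-x,v\rangle\text{ for all }y\in C\}$$

for $x\in C$, and by $A_fx=\emptyset$ otherwise, is maximal monotone. We treat only real-valued $\varphi$, whereas [14] also allows the value $+\infty$ under an additional coercivity or boundedness condition.

**Theorem 4.2** *Let $f$ satisfy (A1)-(A4), let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $B$ be maximal monotone with domain in $C$. Suppose that*

$$\Theta=F(T)\cap(A+B)^{-1}0\cap MEP(f,\varphi)\ne\emptyset.$$

*Replace the first line of (3.1) by $z_n=J_{\lambda_n}(I-\lambda_nA)u_n$, where $u_n$ is the unique point of $C$ satisfying*

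$$f(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C.\tag{4.1}$$

*Then $\{x_n\}$ converges strongly to the unique fixed point of $P_\Theta(I-V+\gamma g)$.*

*Proof* The bifunction $\tilde f(x,y)=f(x,y)+\varphi(y)-\varphi(x)$ satisfies (A1)-(A4); for (A3), use the lower semicontinuity of $\varphi$. Hence $F=A_{\tilde f}$ is maximal monotone with domain in $C$. By definition, $F^{-1}0=MEP(f,\varphi)$, and (4.1) says that $(x_n-u_n)/r_n\in Fu_n$, that is, $u_n=T_{r_n}x_n$. Apply Theorem 3.1. □

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
2. Maruyama, T, Takahashi, W, Yao, M: Fixed point and mean ergodic theorems for new nonlinear mappings in Hilbert spaces. J. Nonlinear Convex Anal. **12**, 185-197 (2011)
3. Kocourek, P, Takahashi, W, Yao, J-C: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. Taiwan. J. Math. **14**, 2497-2511 (2010)
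4. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
5. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A-B **280**, A1511-A1514 (1975)
6. Kurokawa, Y, Takahashi, W: Weak and strong convergence theorems for nonspreading mappings in Hilbert spaces. Nonlinear Anal. **73**, 1562-1568 (2010)
7. Hojo, M, Takahashi, W, Termwuttipong, I: Strong convergence theorems for 2-generalized hybrid mappings in Hilbert spaces. Nonlinear Anal. **75**, 2166-2176 (2012)
8. Liu, H, Wang, J, Feng, Q: Strong convergence theorems for maximal monotone operators with nonspreading mappings in a Hilbert space. Abstr. Appl. Anal. **2012**, Article ID 917857 (2012)
9. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
10. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. Elsevier, Amsterdam (2001)
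11. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43-52 (2006)
12. Tian, M: A general iterative algorithm for nonexpansive mappings in Hilbert spaces. Nonlinear Anal. **73**, 689-694 (2010)
13. Lin, LJ, Takahashi, W: A general iterative method for hierarchical variational inequality problems in Hilbert spaces and applications. Positivity **16**, 429-453 (2012)
14. Wangkeeree, R, Boonkong, U: A general iterative method for two maximal monotone operators and 2-generalized hybrid mappings in Hilbert spaces. Fixed Point Theory Appl. **2013**, 246 (2013)
15. Hong, C-C: A general iterative algorithm for monotone operators with λ-hybrid mappings in Hilbert spaces. J. Inequal. Appl. **2014**, 264 (2014)
16. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
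17. He, S, Yang, C: Solving the variational inequality problem defined on intersection of finite level sets. Abstr. Appl. Anal. **2013**, Article ID 942315 (2013)
18. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
19. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)
20. Yao, Y, Postolache, M, Liou, Y-C: Strong convergence of a self-adaptive method for the split feasibility problem. Fixed Point Theory Appl. **2013**, 201 (2013)
21. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
22. Takahashi, W, Takeuchi, Y: Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space. J. Nonlinear Convex Anal. **12**, 399-406 (2011)
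23. Takahashi, S, Takahashi, W, Toyoda, M: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J. Optim. Theory Appl. **147**, 27-41 (2010)
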